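\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Loss rate and overflow for a general L\'{e}vy process\\ between moving barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a process $X$ with independent increments be reflected between two separated deterministic barriers. We prove that the expected loss at the upper barrier lies between one and four times a quantity built from overflow probabilities of the infinite buffer. Nothing is assumed about the drift, the tails or the buffer size. For a L\'{e}vy process with finite nonnegative mean and periodic barriers we find the loss rate explicitly, up to absolute constants. When $\E X_1=0$ and the upper barrier is a constant $K\to\infty$, we show that a periodic lower barrier acts like a constant one, and we identify its effective height.
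\end{abstract}

\section{Introduction}

Reflection at two moving barriers $A<B$ turns a L\'{e}vy process $X$ into the content
\begin{equation}\label{model}
V_t=V_0+X_t+L^A_t-L^B_t\in[A_t,B_t]
\end{equation}
of a finite buffer. The regulators $L^A$ and $L^B$ start from zero, are nondecreasing, and grow only when $V_t=A_t$ and $V_t=B_t$, respectively. All paths and barriers are c\`{a}dl\`{a}g and $\inf(B-A)>0$, so this Skorokhod problem has a unique solution \cite{BKR}. We call the barriers \emph{periodic} if $A_t=\varphi(t+U)$ and $B_t=\psi(t+U)$, where $\varphi,\psi$ have period $s$ and $U$ is uniform on $[0,s]$ and independent of $X$. The loss rate is then
\[
l=\lim_{t\to\infty}t^{-1}\E L^B_t ,
\]
which equals $\E L^B_1$ in stationarity. The case $\psi\equiv K$, $0\le\varphi\le a<K$ is the model of Palmowski and \'{S}wi\k{a}tek \cite{PS}. There we write $l^K$ for $l$, and $l^{K,0}$ if also $\varphi\equiv0$.

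Our main result compares the loss with overflows of the infinite buffer. Let
\[
Q^{(u)}_t=\sup_{u\le r\le t}(X_t-X_r+A_r),\qquad
D(u,t)=\sup_{u\le r\le t}\big(Q^{(u)}_r-B_r\big)^+ .
\]
Thus $Q^{(u)}$ starts from $A_u$ at time $u$ and is reflected at the lower barrier only, and $\E D(u,t)$ is the integral over $h>0$ of the probability that it exceeds $B+h$ by time $t$. For deterministic barriers put
\begin{equation}\label{Omega}
\Omega(T)=\sup_{0=t_0<\dots<t_m=T}\ \sum_{j=1}^m\E D(t_{j-1},t_j),
\end{equation}
where the partitions are deterministic. Theorem \ref{main} states that, if $V_0=A_0$,
\begin{equation}\label{four}
\Omega(T)\le\E L^B_T\le4\,\Omega(T)
\end{equation}
for every process with independent increments and every such pair of barriers. We do not know whether $4$ is the best constant.

Two further theorems deal mainly with the critical load $\E X_1=0$. Theorem \ref{explicit} expresses $l$, up to absolute constants, through the L\'{e}vy triplet and the geometry of the periodic barriers. It also covers a finite positive mean; for a negative mean it estimates only $l+|\E X_1|$. For zero mean and constant barriers we obtain the best constants, $1/2$ and $1$. Theorem \ref{height} shows that in the model of \cite{PS} with zero mean,
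\[
l^K=l^{K-a_*+o(1),0}\qquad\text{as }K\to\infty,
\]
where $a_*$ is the mean content that the barrier adds to the infinite buffer in the long run. No moment beyond the first is needed.

A moving lower barrier describes buffer space held by a second stream, for instance one that is released only at maturity dates \cite{KBM,PS}. Moving both barriers also covers a time-dependent service rate. In such systems one needs the amount of lost work, whereas fluctuation theory mostly describes the infinite buffer. The wish for a link between the two is expressed in the introduction of \cite{PS}.

The links known to us are identities for particular queues and dams \cite{BZ}, or asymptotic relations under assumptions on the tails \cite{Jel,KS}. For L\'{e}vy input and constant barriers, Asmussen and Pihlsg{\aa}rd \cite{AP} expressed the loss rate through the stationary law of $V$ and found its light-tailed asymptotics. Subexponential jumps are treated in \cite{And}, and centred processes with Brownian or stable limits in \cite{AA}; see the survey \cite{AAGP}. Conditions for Brownian regulators to stay finite when moving barriers meet are given in \cite{BKR}. The periodic barrier was introduced in \cite{PS}. We use none of the formulas of that paper, because they rest on an identity which fails in general (Remark \ref{correction}).

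Our proof of (\ref{four}) restarts the buffer at random times, chosen so that an overflow since the last restart has probability one half. Harris's inequality \cite{Harris} shows that the restarts keep half of the loss. An argument in the spirit of van den Berg and Kesten \cite{BK} shows that half of what is kept comes from the largest overflow between consecutive restarts.

Section \ref{sec:pr} contains three lemmas, and Section \ref{sec:main} the theorems, their proofs and examples.

\section{Preliminaries}\label{sec:pr}

For $u\le t$ let
\begin{equation}\label{defL}
e(u,t)=X_t-X_u+A_u-B_t,\qquad L(u,t)=\sup\sum_{i=1}^m e(u_i,t_i)^+ ,
\end{equation}
with the supremum over all $m$ and $u\le u_1\le t_1\le u_2\le\dots\le t_m\le t$. Allowing only $m=1$ gives $D(u,t)$. The first lemma is the known relation between reflection and truncated variation (see \cite{LG}).

\begin{lem}\label{var}
If (\ref{model}) holds with arbitrary nondecreasing $L^A,L^B$ starting from zero, then $L^B_T\ge L(0,T)$. For the solution of the Skorokhod problem, also $L^B_T\le L(0,T)+V_0-A_0$.
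\end{lem}

\begin{proof}
By (\ref{model}), $L^B_t-L^B_u\ge X_t-X_u+V_u-V_t\ge e(u,t)$, which gives the first claim.

The path $(V-A)/(B-A)$ is c\`{a}dl\`{a}g, so the times in $[0,T]$ with $V=A$ and those with $V=B$ form finitely many alternating groups. The path $X-V=L^B-L^A-V_0$ decreases only on groups of the first kind and increases only on groups of the second. If a group $G'$ of the second kind follows a group $G$ of the first, the increase of $L^B$ on $G'$ is therefore
\[
\sup_{G'}(X-B)-\inf_G(X-A)=\sup_{u\in G,\,t\in G'}e(u,t).
\]
If $G'$ comes first, the increase is $\sup_{t\in G'}e(0,t)+V_0-A_0$. Summing over the groups gives the second claim.
\end{proof}

So $L(u,t)$ is the loss of a buffer started from $A_u$ at time $u$. If the times in (\ref{defL}) are restricted to a finite grid, we obtain the loss of the discrete-time buffer on that grid. By right continuity, these losses increase to $L(u,t)$ along nested grids that contain $u,t$ and have dense union.

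Now let $X$ be a L\'{e}vy process and the barriers periodic. Then $\E L(0,t)$ is superadditive, so $l=\sup_t\E L(0,t)/t$. The same holds for the loss rate $l_\delta$, per unit time, on the grid $\delta\mathbb Z$. Hence
\begin{equation}\label{grid}
l_\delta\uparrow l\qquad\text{as }\delta=2^{-m}\downarrow0 .
\end{equation}
Since $L(u,t)$ increases with the interval $[u,t]$, fixing the value of $U$ does not change $l$.

Suppose that $\E|X_1|<\infty$ and that $X$ is not deterministic. Let $\sigma^2$ be its Gaussian coefficient and $\nu$ its jump measure. For $r>0$ define
\begin{equation}\label{Lambda}
H_r(y)=\begin{cases}y^2/(2r),&|y|\le r,\\ |y|-r/2,&|y|>r,\end{cases}\qquad
\Lambda(r)=\frac{\sigma^2}{2r}+\int H_r(y)\,\nu(dy),\qquad
\tau(r)=\frac r{\Lambda(r)} .
\end{equation}
The function $\Lambda$ is positive, continuous and nonincreasing, and $r\Lambda(r)$ is nondecreasing. We set $\Lambda(0)=\Lambda(0+)$. The function $\tau$ increases continuously from $0$ to $\infty$. Applying the generator of $X$ to smooth compactly supported minorants of $H_r$ that agree with $H_r$ near zero, we get
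\begin{equation}\label{smalltime}
\liminf_{\delta\downarrow0}\delta^{-1}\E H_r(X_\delta)\ge\Lambda(r).
\end{equation}
Part (i) of the next lemma is a transient form of the formula in \cite{AP}. Part (ii) is an estimate of the type proved in \cite{MR}.

\begin{lem}\label{flat}
Assume in addition that $\E X_1=0$.
\begin{itemize}
\item[(i)] If $A\equiv0$, $B\equiv r$ and $V_0=x$, then $\E L^B_t\le t\Lambda(r)+(x^2-\E V_t^2)/(2r)$.
\item[(ii)] If $t\ge\tau(r)$, then $\E X_t^+\ge r/4$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $f(z)=H_r(z^+)$. At a jump, $f(V_{u-}+\Delta X_u)=f(V_u)+\Delta L^B_u$. It\^{o}'s formula for $V^2/(2r)$ therefore gives
\[
L^B_t+\frac{V_t^2-x^2}{2r}=\int_0^tf'(V_{u-})\,dX_u+\frac{\sigma^2t}{2r}
+\sum_{u\le t}\big[f(V_{u-}+\Delta X_u)-f(V_{u-})-f'(V_{u-})\Delta X_u\big].
\]
The integral has mean zero. Since $|f'(z+w)-f'(z)|\le\min(|w|/r,1)$, each term of the sum is at most $H_r(\Delta X_u)$.

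(ii) We have $|H_r'(z+w)-H_r'(z)|\ge(1-|z|/r)\min(|w|/r,1)$, and so
\[
H_r(z+y)-H_r(z)-yH_r'(z)\ge(1-|z|/r)H_r(y).
\]
Sum this along the grid of mesh $\delta=t/n$. As $\E|X_u|$ is nondecreasing in $u$,
\[
\E|X_t|\ge\E H_r(X_t)\ge(1-\E|X_t|/r)\,t\,\delta^{-1}\E H_r(X_\delta).
\]
By (\ref{smalltime}) and $t\Lambda(r)\ge r$, this forces $2\E X_t^+=\E|X_t|\ge r/2$.
\end{proof}

The last lemma describes a random walk near a deep minimum. It is a quantitative form of Tanaka's construction \cite{Tanaka} of the walk conditioned to stay nonnegative \cite{BD}. Let $S$ be a centred random walk, not identically zero. Fix $a>0$ and let $\theta=\min\{k:S_k>a\}$, which is finite almost surely.

Call $j$ a \emph{future minimum} of a path $(w_0,\dots,w_k)$ if $w_i\ge w_j$ for all $i>j$. Let $\mathcal W$ be the set of finite paths with $w_0=0$ for which $0$ is a future minimum, $w_k>a$, and $w_j\le a$ at every future minimum $j<k$. Define a measure on $\mathcal W$ by
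\[
\PP^\uparrow(dw)=\sum_k\PP\big((S_0,\dots,S_k)\in dw\big).
\]
We use two events, each with a terminal time $T$:
\begin{itemize}
\item $F_h$: the walk exceeds $h$ before it becomes negative, and $T$ is the time when it does so;
\item $F'_m$: the walk is nonnegative up to time $T=m$.
\end{itemize}
On either event, at most one future minimum $k$ of $(S_0,\dots,S_T)$ has $(S_0,\dots,S_k)\in\mathcal W$. When there is one, we call this path the \emph{initial piece} $W$. From its end until time $T$ the walk stays above $a$.

\begin{lem}\label{piece}
The measure $\PP^\uparrow$ is a probability. It is the law of a path that has length $\theta$ and maximum at most $a+\max_{i,j\le\theta}(S_i-S_j)$. For $h\ge a$ and $m\ge0$,
\begin{align}
\PP(F_h,\,W\in dw)&\ge\PP(F_{h-a})\,\ind\{\max w\le h\}\,\PP^\uparrow(dw),\label{domh}\\
\PP(F'_m,\,W\in dw)&\ge\PP(F'_m)\,\ind\{w\text{ has length at most }m\}\,\PP^\uparrow(dw).\label{domm}
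\end{align}
The same holds if future minima are defined by $w_i>w_j$, and $F_h,F'_m$ require the walk to be positive after time $0$.
\end{lem}

\begin{proof}
Cut $(S_0,\dots,S_\theta)$ at its weak ascending ladder epochs and reverse the order of the increments within each part. The ladder epochs become exactly the future minima, and their heights do not change. This is a bijection from the paths stopped on exceeding $a$ onto $\mathcal W$. It only permutes increments, so it carries the law of the stopped walk to $\PP^\uparrow$. Each part starts at height at most $a$, which gives the bound on the maximum.

Suppose that $(S_0,\dots,S_k)=w\in\mathcal W$, that $\max w\le h$, and that the later increments realise $F_{h-w_k}$. Then $F_h$ occurs and $W=w$. Since $\PP(F_{h-w_k})\ge\PP(F_{h-a})$, we get (\ref{domh}). In the same way $\PP(F'_{m-k})\ge\PP(F'_m)$ gives (\ref{domm}). For the strict version use strict ladder epochs.
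\end{proof}

\section{Main results}\label{sec:main}

We begin with the comparison of loss and overflow. The increments need not be stationary or integrable.

\begin{thm}\label{main}
Let $X$ have independent increments, let the barriers be deterministic, and let $V_0=A_0$. Then for every $T>0$,
\[
\Omega(T)\le\E L^B_T\le4\,\Omega(T).
\]
\end{thm}

\begin{proof}
By Lemma \ref{var}, $L^B_T=L(0,T)\ge\sum_jD(t_{j-1},t_j)$ for every partition. This is the lower bound.

By monotone convergence it suffices to prove the upper bound on a finite grid, whose points we label $0,1,\dots,n$. Let $Y_k=X_k-X_{k-1}$. The buffer started at time $i$ has content and losses
\[
V^i_i=A_i,\qquad V^i_k=\min\{\max(V^i_{k-1}+Y_k,A_k),B_k\},\qquad
\ell^i_k=(V^i_{k-1}+Y_k-B_k)^+\quad(k>i),
\]
and $L(i,j)=\sum_{i<k\le j}\ell^i_k$.

Declare $0$ and $n$ to be \emph{cuts}. Let every other point $k$ be a cut with a probability $q_k$ to be chosen, independently of the other points and of $X$. The cuts divide the grid into blocks $[i,j]$. Let $\Sigma_L$ and $\Sigma_D$ be the sums of $L(i,j)$ and of $D(i,j)$ over the blocks. For $k<n$ let $c(k)$ be the last cut in $[0,k]$, and put
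\[
p_k=\PP\big(D(c(k),k)>0\big).
\]
Note that $D(k,k)=0$.

\medskip\noindent{\bf Step 1.} We show that
\begin{equation}\label{S1}
\E\ell_k^{c(k-1)}\ge p_{k-1}\,\E\ell^0_k .
\end{equation}
Fix $i<k$. The recursion is monotone, so $V^i\le V^0$. If $D(i,k-1)>0$, then $L(i,k-1)>0$, and $V^i$ has reached the upper barrier by time $k-1$. From that moment $V^i=V^0$. Hence
\[
\ell^i_k\ge\ell^0_k\,\ind\{D(i,k-1)>0\}.
\]
Both factors on the right are nonnegative nondecreasing functions of the independent variables $Y_1,\dots,Y_k$. By Harris's inequality \cite{Harris,EPW}, the mean of such a product is at least the product of the means. Averaging over $i=c(k-1)$ gives (\ref{S1}).

\medskip\noindent{\bf Step 2.} We show that
\begin{equation}\label{S2}
\E\Sigma_D\ge\big(1-\max_kp_k\big)\,\E\Sigma_L .
\end{equation}
Fix $h>0$. In each block $[i,j]$, \emph{mark} points $j_1>j_2>\cdots$ by the rule
\[
j_0=j,\qquad j_{m+1}=\max\{k\in[i,j_m):D(k,j_m)>h\},
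\]
as long as this set is nonempty. If the block contains $m$ nonoverlapping intervals with $e>h$, induction from the right shows that it has at least $m$ marks. It has a mark exactly when $D(i,j)>h$. Let $N_h$ be the total number of marks, and $N'_h$ the number of marks that are leftmost in their block. Then
\begin{equation}\label{layers}
\Sigma_L\le\int_0^\infty N_h\,dh,\qquad\Sigma_D=\int_0^\infty N'_h\,dh .
\end{equation}

Whether $k$ is marked depends only on $Y_{k+1},\dots,Y_n$ and on the cuts in $(k,n]$. A mark $k$ fails to be leftmost exactly when $D(c(k),k)>h$. This event depends only on $Y_1,\dots,Y_k$ and on the cuts in $[0,k]$, and its probability is at most $p_k$. By independence, $\E N'_h\ge(1-\max_kp_k)\E N_h$. Now (\ref{layers}) gives (\ref{S2}).

\medskip\noindent{\bf Step 3.} We choose $q_1,q_2,\dots$ in turn. We have $p_0=0$ and $p_k=(1-q_k)p_k^-$, where
\[
p_k^-=\PP\big(D(c(k-1),k)>0\big)\ge p_{k-1}
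\]
depends only on $q_1,\dots,q_{k-1}$. Take $q_k=0$ if $p_k^-\le1/2$, and otherwise take $q_k$ so that $p_k=1/2$. Then $p_k\le1/2$ for all $k$, and once $p_k$ reaches $1/2$ it stays there.

For each $k$, therefore, either $p_{k-1}=1/2$ or $c(k-1)=0$ almost surely. In both cases $\E\ell_k^{c(k-1)}\ge\frac12\E\ell^0_k$, in the first by (\ref{S1}). Summing over $k$ and using (\ref{S2}), we obtain
\[
\E L(0,n)\le2\,\E\Sigma_L\le4\,\E\Sigma_D .
\]
The cuts are independent of $X$, and restriction to the grid can only decrease $D$. Hence $\E\Sigma_D\le\Omega(T)$.
\end{proof}

For a L\'{e}vy process and periodic barriers, take $U=0$ in (\ref{Omega}) and put $\omega=\lim_{T\to\infty}\Omega(T)/T$. The limit exists because $\Omega$ is nondecreasing and is superadditive along multiples of $s$. We write $\omega^K$ in the model of \cite{PS}. Let $Q^0_t=X_t-\inf_{u\le t}X_u$ be the ordinary infinite-buffer content, and let $\mathbf e_q$ be an independent exponential time with rate $q$.

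\begin{cor}\label{rates}
Let $X$ be a L\'{e}vy process with $\E|X_1|<\infty$ and $\PP(X_1>0)>0$.
\begin{itemize}
\item[(i)] For all periodic barriers, $\omega\le l\le4\omega$.
\item[(ii)] For $K,q>0$ let $\overline Q=\sup_{t\le\mathbf e_q}Q^0_t$ and $p=\PP(\overline Q>K)$. Then
\[
p(1-p)\,l^{K,0}\le q\,\E(\overline Q-K)^+\le l^{K,0},
\]
and $q$ can be chosen so that $p=1/2$.
\item[(iii)] If $\E X_1<0$ and $\E(X_1^+)^2<\infty$, then $l^K/\omega^K\to1$ as $K\to\infty$ with $\varphi$ fixed.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) follows at once from Theorem \ref{main}.

(ii) The right inequality follows from $\E D(0,t)\le\E L(0,t)\le t\,l^{K,0}$. For the left one, use the grid of mesh $\delta$ and $q_k=1-e^{-q\delta}$. As $k\to\infty$, $p_k$ increases to a limit $p^{(\delta)}$, and $p^{(\delta)}\uparrow p$ along dyadic $\delta$. Moreover,
\[
\E\Sigma_D\le(1+nq\delta)\,\E D(0,\mathbf e_q+\delta)\le(1+nq\delta)\,e^{q\delta}\,\E(\overline Q-K)^+ .
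\]
Combine this with (\ref{S1}) and (\ref{S2}), divide by $n\delta$, and let $n\to\infty$ and then $\delta\to0$, using (\ref{grid}). Finally, as a function of $q$, $p$ is the Laplace transform of a positive finite passage time. It therefore takes every value in $(0,1)$.

(iii) Here $\overline X=\sup_tX_t$ has finite mean, by the Kiefer--Wolfowitz theorem \cite[Section X.2]{Asm}. Let $\overline X'$ be an independent copy, so that $\eta_K=\E(\overline X+\overline X'+a-K)^+\to0$. At most one interval in (\ref{defL}) straddles a given multiple of $t$. With $U$ uniform, this gives $t\,l^K\le\E L(0,t)+\eta_K$.

Let $p(t)=\PP(\sup_{u\le t}Q^0_u>K-a)$. Inequality (\ref{S2}) with no interior cuts yields $(1-p(t))\E L(0,t)\le\E D(0,t)$. Choose $t_0$ with $b=\E(X_{t_0}-a)^+>0$. By the strong Markov property, $\E D(0,t+t_0)\ge b\,p(t)$. Partitions into equal intervals show that $\E D(0,t+t_0)\le(t+t_0)\omega^K$. Together these give
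\[
t\,l^K\le(t+t_0)\,\omega^K\left(\frac1{1-p(t)}+\frac{\eta_K}{b\,p(t)}\right).
\]
Each $Q^0_n$ is stochastically smaller than $\overline X$, so $\sup_n(p(n+1)-p(n))\to0$ as $K\to\infty$. For fixed $K$ we have $p(n)\to1$. Given $\varepsilon\in(0,1)$, we can thus choose $t=t_K\to\infty$ with $p(t)\to\varepsilon$. Hence $\limsup l^K/\omega^K\le1/(1-\varepsilon)$, and (i) completes the proof.
\end{proof}

The second theorem involves only the triplet and the barriers. Let $\mu=\E X_1$. Consider the \emph{fluid model}, in which the path $\mu t$ is reflected between $\varphi$ and $\psi$. Its content after one period is a nondecreasing map of $[\varphi(0),\psi(0)]$ into itself, so there is a periodic solution $v$. Let $l_{\rm fl}$ be its loss rate. Put $\alpha=v-\varphi$ and $\beta=\psi-v$, and for an interval $I$ let $g(I)=\inf_I\alpha+\inf_I\beta$. Define
\[
d(t)=\inf\big\{r>0:\ g\big([t-\tau(r),t+\tau(r)]\big)\le r\big\},\qquad
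J=\frac1s\int_0^s\Lambda(d(t))\,dt .
\]
The noise needs time of order $\tau(r)$ to move a distance $r$ on average. So $d(t)$ is the width of the buffer that the noise feels near time $t$.

\begin{thm}\label{explicit}
Let $X$ be a nondeterministic L\'{e}vy process with $\E|X_1|<\infty$.
\begin{itemize}
\item[(i)] For all periodic barriers, with $\mu^-=\max(-\mu,0)$,
\[
\tfrac1{400}\,(l_{\rm fl}+\mu^-+J)\le l+\mu^-\le l_{\rm fl}+\mu^-+\tfrac32J .
\]
In particular, $l$ is comparable to $l_{\rm fl}+J$ when $\mu\ge0$.
\item[(ii)] If $\mu=0$, then $\frac12\Lambda(K)\le l^{K,0}\le\Lambda(K)$ for every $K>0$. Both constants are attained.
\end{itemize}
\end{thm}

\begin{proof}
{\bf Step 1: removing the fluid motion.} Take $U=0$. Let $\tilde e,\tilde L,\tilde D,\tilde l$ refer to the process $X_t-\mu t$ and the barriers $-\alpha\le0\le\beta$. If $\lambda^A,\lambda^B$ are the regulators of $v$, then
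\[
e(u,t)=\tilde e(u,t)+(\lambda^B_t-\lambda^B_u)-(\lambda^A_t-\lambda^A_u).
\]
The rate of $\lambda^A$ is $l_{\rm fl}-\mu$, so $\tilde l-l_{\rm fl}+\mu\le l\le\tilde l+l_{\rm fl}$. Since $L$ is a convex function of the path of $X$, Jensen's inequality gives $l\ge l_{\rm fl}$. Thus $\tilde l\le2(l+\mu^-)$, and (i) will follow from
\begin{equation}\label{goal}
J/198\le\tilde l\le3J/2 .
\end{equation}

For $c\in\{1,8\}$ define $t_0=0$ and
\[
r_j=\inf\big\{r>0:g([t_j,t_j+\tau(r)])\le r/c\big\},\qquad t_{j+1}=t_j+\tau(r_j),\qquad I_j=[t_j,t_{j+1}).
\]
The functions $\alpha,\beta$ are c\`{a}dl\`{a}g, and their sum is bounded and bounded away from zero. Hence the $r_j$ are positive and bounded, $t_j\to\infty$, and
\begin{equation}\label{greedy}
g(\overline{I_j})\le r_j/c\le g(I_j).
\end{equation}

\medskip\noindent{\bf Step 2: the upper bound.} Take $c=1$. By (\ref{greedy}) there is $x_j\in[0,r_j]$ such that the strip $[-x_j,r_j-x_j]$ lies between $-\alpha$ and $\beta$ on $I_j$. On each $I_j$, start the centred process from $0$, reflect it in this strip, and push it back to $0$ at time $t_{j+1}$. By Lemma \ref{flat}(i), the mean downward push for this interval is at most
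\[
r_j+\max_{0\le z\le r_j}\Big\{\frac{x_j^2-z^2}{2r_j}+(z-x_j)^+\Big\}\le\frac32r_j .
\]
Lemma \ref{var} gives $\E\tilde L(0,t_n)\le\frac32\sum_{j<n}r_j$. For $t\in I_j$ we have $d(t)\le r_j$ by (\ref{greedy}), so $\int_{I_j}\Lambda(d(t))\,dt\ge r_j$. This proves the right half of (\ref{goal}).

\medskip\noindent{\bf Step 3: the lower bound.} Take $c=8$. Choose $u\in\overline{I_{j-1}}$ and $t\in\overline{I_{j+1}}$ in $\tilde e(u,t)$. Then $t-u\ge\tau(r_j)$, and Lemma \ref{flat}(ii) gives
\[
\E\tilde D(t_{j-1},t_{j+2})\ge r_j/4-\inf_{\overline{I_{j-1}}}\alpha-\inf_{\overline{I_{j+1}}}\beta .
\]
The intervals $[t_{j-1},t_{j+2}]$ fall into three nonoverlapping families. Summing and using (\ref{greedy}), we get
\begin{equation}\label{sumr}
3\,\E\tilde L(0,t_n)\ge\tfrac18\sum_{j<n}r_j-O(1).
\end{equation}

Let $t\in I_j$ be at distance $z>0$ from the nearer endpoint, and let $r>d(t)$. If $r\ge r_j/8$, then $\Lambda(r)\le8\Lambda(r_j)$. If $r<r_j/8$, then by (\ref{greedy}) the window $[t-\tau(r),t+\tau(r)]$ is not contained in $I_j$. In that case $\tau(r)\ge z$, and
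\[
\Lambda(r)^2=\frac{r\Lambda(r)}{\tau(r)}\le\frac{r_j\Lambda(r_j)}z=\Lambda(r_j)^2\,\frac{|I_j|}z .
\]
Consequently
\[
\int_{I_j}\Lambda(d(t))\,dt\le2r_j\int_0^{1/2}\max(8,x^{-1/2})\,dx=\tfrac{33}4r_j .
\]
With (\ref{sumr}) this proves the left half of (\ref{goal}).

\medskip\noindent{\bf Step 4: constant barriers.} The upper bound in (ii) follows from Lemma \ref{flat}(i). For the lower bound, let $V,V'$ have a stationary law of the buffer on the grid $\delta\mathbb Z$, with $V,V',X_\delta$ independent. Put $Z=V-V'$ and $f(z)=\E(z-V')^+$. The function $f$ vanishes on $(-\infty,0]$ and has slope one on $[K,\infty)$. So $f(V+X_\delta)$ equals the value of $f$ at the next content plus the loss in that step. As $Z$ is symmetric and $X_\delta$ is centred,
\[
\delta\,l_\delta^{K,0}=\E(Z+X_\delta)^+-\E Z^+=\tfrac12\,\E\big(|X_\delta|-|Z|\big)^+ .
\]
For $0\le y\le K$ the Cauchy--Schwarz inequality gives
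\[
\E(y-|Z|)^+=\int_{-y}^K\PP(x\le V\le x+y)^2\,dx\ge\frac{y^2}{K+y}\ge H_K(y).
\]
For $y>K$ the left side is $y-\E|Z|\ge y-K/2=H_K(y)$. Hence $l^{K,0}\ge\E H_K(X_\delta)/(2\delta)$, and (\ref{smalltime}) gives the claim.

Brownian motion has $l^{K,0}=\sigma^2/(2K)=\Lambda(K)$. The compound Poisson process with jumps $\pm K$, each at rate $1/2$, has $l^{K,0}=K/4=\Lambda(K)/2$.
\end{proof}

\begin{ex}
In the model of \cite{PS} with $\mu=0$ we may take $v\equiv K$. Then $l_{\rm fl}=0$ and
\[
d(t)=\inf\Big\{r>0:\sup_{|u-t|\le\tau(r)}\varphi(u)\ge K-r\Big\}.
\]
If $\sup\varphi=a$ and $s\le\tau(K-a)$, then $d\equiv K-a$. So $l^K$ is comparable to $l^{K-a,0}$, however small the fraction of time that the barrier spends away from zero.
\end{ex}

The third theorem gives exact asymptotics. Let $Q=Q^{(0)}$ be the content of the infinite buffer with lower barrier $A$.

\begin{thm}\label{height}
Let $X$ be a L\'{e}vy process with $\E X_1=0$, not identically zero. Let $B\equiv K$ and let $A$ be periodic with values in $[0,a]$. Then
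\begin{equation}\label{frozen}
l^K\ge\E\,l^{K-A_0,0}\qquad\text{for all }K>a .
\end{equation}
The limit
\[
a_*=\lim_{t\to\infty}\E(Q_t-Q^0_t)
\]
exists and lies in $[\E A_0,a]$. For every $\eta>0$ and all sufficiently large $K$,
\begin{equation}\label{eff}
l^{K-a_*+\eta,0}\le l^K\le l^{K-a_*-\eta,0}.
\end{equation}
\end{thm}

\begin{proof}
We may assume $a>0$. Extend $X$ to negative times, fix a dyadic $\delta\le1$, and put $S_k=X_{k\delta}$ for $k\in\mathbb Z$. All error bounds below are uniform in $\delta$.

\medskip\noindent{\bf Step 1: an exact formula.} We count level crossings, as Picard \cite{Picard} does for constant barriers. Let $E_h$ be the event that $(S_k)_{k\ge1}$ enters $(h,\infty)$ before $(-\infty,0)$, and $(S_{-k})_{k\ge1}$ enters $(h,\infty)$ before $(-\infty,0]$. Let $C_h$ be the maximal run of integers around $0$ on which $S\le h$. Then $E_h$ says that $0$ is the first minimum of $S$ on $C_h$. Put
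\[
n(h)=\PP(E_h)/\delta,\qquad M_h=\max_{k\in C_h}(A_{k\delta}-S_k).
\]
The function $n$ is positive and nonincreasing, and $A_0\le M_h\le a$ on $E_h$. We claim that
\begin{equation}\label{exact}
l^K_\delta=\int_0^\infty n(h)\,\PP(h+M_h>K\mid E_h)\,dh .
\end{equation}

Let $V_k$ be the content of the discrete buffer. Its loss up to step $N$ is the upward variation of $S_k-V_k$, that is, the integral over $y$ of the number of upcrossings of $y$. For almost every $y$, this sequence moves above $y$ when $S_k-K>y$, moves below $y$ when $S_k-A_{k\delta}<y$, and otherwise stays on the same side. Upcrossings thus correspond to the maximal runs of $\{k:S_k\le y+K\}$ that contain a point with $S_k-A_{k\delta}<y$.

Runs not contained in $[1,N-1]$ contribute at most $\max_{i,j\le N}(S_i-S_j)$ to the loss, and this has mean $o(N)$. Assign every other run to its first minimum $k$, and substitute $h=y+K-S_k$. Take expectations and divide by $N\delta$. Stationarity and monotone convergence give (\ref{exact}).

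In particular $l^{K,0}_\delta=\int_K^\infty n(h)\,dh$. Since $M_h\ge A_0$, and $A_0$ is independent of $E_h$, inequality (\ref{frozen}) follows from (\ref{exact}) and (\ref{grid}).

\medskip\noindent{\bf Step 2: the effective height on the grid.} Apply Lemma \ref{piece} to $(S_k)_{k\ge0}$, and its strict version to $(S_{-k})_{k\ge0}$. Join independent paths with the two resulting laws into a two-sided finite path $w$, independent of $A$. Put
\[
M=\max_k(A_{k\delta}-w_k),\qquad a_\delta=\E M\in[\E A_0,a].
\]
On the right side, $\delta\theta$ is at most the first integer time at which $X>a$. The same holds on the left for the reversed process. By Lemma \ref{piece}, the maximum of $w$ and its duration in real time are therefore tight, uniformly in $\delta$. In particular,
\[
\varepsilon(h)=\sup_\delta\PP(\max w>h)\to0\qquad\text{as }h\to\infty .
\]

Outside the two initial pieces $S_k>a$, so those points do not affect $M_h$. Multiplying the inequalities (\ref{domh}) for the two sides gives, for $h\ge a$ and all $x$,
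\[
n(h)\ge(1-\varepsilon(h))\,n(h-a),\qquad\big|\PP(M_h>x\mid E_h)-\PP(M>x)\big|\le\varepsilon(h).
\]
Let $K>3a$ be so large that $\varepsilon=\varepsilon(K-a)\le1/2$. By (\ref{exact}),
\[
l^K_\delta-l^{K,0}_\delta=\int_0^an(K-x)\,\PP(M_{K-x}>x\mid E_{K-x})\,dx .
\]
This lies between $n(K)(a_\delta-a\varepsilon)^+$ and $n(K)(a_\delta+a\varepsilon)/(1-\varepsilon)$. On the other hand, $l_\delta^{K-x,0}-l_\delta^{K,0}$ is at least $n(K)x$ for $0\le x<K$, and at most $n(K)x/(1-\varepsilon)$ for $0\le x\le a$. Comparing these bounds, we find
\begin{equation}\label{effgrid}
l_\delta^{K-a_\delta+4a\varepsilon,0}\le l^K_\delta\le l_\delta^{K-a_\delta-4a\varepsilon,0}.
\end{equation}

\medskip\noindent{\bf Step 3: identifying the limit.} Let $N=\lfloor t/\delta\rfloor$ and
\[
G_\delta(t)=\E\Big[\max_{0\le k\le N}(A_{k\delta}-S_k)+\min_{0\le k\le N}S_k\Big].
\]
The variable in brackets lies in $[0,a]$, so $G_\delta(t)\to\E(Q_t-Q^0_t)$ as $\delta\to0$.

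Let $j$ be the first minimum of $S$ on $[0,N]$. Given $j$, the walks seen to the left and to the right of $j$ are independent. They are conditioned to be positive for $j$ steps and nonnegative for $N-j$ steps, respectively. The barrier seen from $j$ is independent of them and has the law of $A$. By (\ref{domm}), the conditional mean of the bracket differs from $a_\delta$ by at most $a$ times the probability that $w$ extends beyond $[-j,N-j]$.

For fixed $t_0$,
\[
\PP(j\delta\le t_0)\le\PP\Big(\inf_{0\le u\le t_0}X_u\le\min_{i\in\mathbb N,\,i\le t}X_i\Big)\to0\qquad\text{as }t\to\infty,
\]
because a centred walk oscillates. Reversing the walk shows the same for $(N-j)\delta$. Tightness of the duration of $w$ now gives $\sup_\delta|G_\delta(t)-a_\delta|\to0$ as $t\to\infty$. The limits in $t$ and $\delta$ can therefore be exchanged: $a_*$ exists and $a_\delta\to a_*$.

Finally, take $K$ so large that $4a\varepsilon<\eta$, and let $\delta\to0$ in (\ref{effgrid}). This gives (\ref{eff}).
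\end{proof}

\begin{rem}\label{correction}
The formulas of \cite{PS} use the identity $\E\int_0^1A_t\,dL^A_t=\E A_0\cdot\E L^A_1$ for the stationary buffer. For driftless Brownian motion, It\^{o}'s formula for $V^2$ turns it into $l^K=\sigma^2/(2(K-\E A_0))$. By Jensen's inequality, this contradicts (\ref{frozen}) whenever the barrier is not constant.
\end{rem}

\begin{ex}
Let $X$ be as in Theorem \ref{height} and have no negative jumps. Take the saw-like barrier $\varphi(t)=t\bmod a$ of \cite{PS}. Let $\zeta(z)$ be the first passage time of $t-X_t$ above $z$. It is a subordinator with $\E\zeta(z)=z$. Assume that $a-\zeta(a)$ is nonarithmetic, and let $\chi$ be the first strict ascending ladder height of the centred walk with this step. Then
\begin{equation}\label{saw}
a_*=a-\frac{\E\chi^2}{2\,\E\chi}.
\end{equation}

To prove this, let $\rho_x$ and $T_x$ be the first passage times of $A-X$ and $-X$ above $x$. Neither process jumps upwards, and $\E e^{-qT_x}=e^{-\Phi x}$, where $\Phi=\Phi(q)\downarrow0$ as $q\downarrow0$. For $x\ge a$, the strong Markov property at $T_{x-a}$ and at $\rho_x$, together with the stationarity of $A$, gives
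\[
\E\big[e^{-q\rho_x}-e^{-qT_x}\big]=e^{-\Phi(x-a)}\,\E\big[e^{-q\rho_a}\big(1-e^{-\Phi A_{\rho_a}}\big)\big].
\]
The integral of the left side over $x>0$ is $\E(Q_{\mathbf e_q}-Q^0_{\mathbf e_q})$. Letting $q\downarrow0$, we get $a_*=\E A_{\rho_a}$. The Markov property at $T_{x-a}$ also shows that $\E A_{\rho_x}=\E A_{\rho_a}$ for $x\ge a$.

Now $Z_n=\zeta(x-U+na)+U-na$ is a random walk with step $\zeta(a)-a$. The time $\rho_x$ falls in the first period $n\ge0$ for which $Z_n<a$, and then $A_{\rho_x}=Z_n$. As $x\to\infty$ we have $Z_0\to\infty$. By the renewal theorem, the mean of the bounded undershoot $a-A_{\rho_x}$ tends to $\E\chi^2/(2\E\chi)$. This proves (\ref{saw}).

Consider the critical $M/M/1$ queue, with unit drain and with arrival and service rates both equal to $\lambda$. Here $l^{K,0}=1/(1+\lambda K)$, so
\[
\frac1{l^K}=1+\lambda\Big(K-a+\frac{\E\chi^2}{2\,\E\chi}\Big)+o(1)\qquad\text{as }K\to\infty .
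\]
In this case $\zeta(a)\ge a/2$, so $\chi\le a/2$ and $a_*\ge3a/4$, although the mean height of the barrier is only $a/2$.
\end{ex}

\end{document}
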